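# A Square-Root Barrier for Learning Prediction Intervals with Known Centers, Assuming Sparse Noisy Parities Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenfeld, Mansour and Yom-Tov proposed learning prediction intervals by minimizing the error rate under a budget on the mean width. We ask how well this can be done in polynomial time, over arbitrary distributions, when the center is known and the benchmark is a nonnegative linear width function.

If the benchmark has error $\alpha$, a linear program followed by a random rescaling attains, within the same budget, any error above the root $\Gamma\approx\sqrt{2\alpha}$ of $\Gamma+(1-\Gamma)\ln(1-\Gamma)=\alpha$. Our main result is that no smaller error can be guaranteed, whatever form the learned predictor takes. This holds for all polynomial-time learners if learning $k$-sparse parities on $N$ bits with constant noise takes time $N^{\Omega(k)}$. It holds unconditionally for statistical query learners with polynomially many queries of inverse-polynomial tolerance. We also find the exact threshold when the budget is multiplied by any constant. The proof writes a $k$-bit parity as a product of two Boolean functions that are each fooled by $o(k)$-wise independence.

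## 1 Introduction

A prediction interval should be short, and it should usually contain the label. Rosenfeld, Mansour and Yom-Tov [1] turned these two demands into a discriminative learning problem: minimize the probability of a miss, subject to a budget $B$ on the average width. Since only the average is constrained, a predictor may give up on some examples and spend the savings on others. They showed that exact optimization over linear predictors is NP-hard, and proposed a convex surrogate.

Their hardness proof sets $B=0$. Every interval is then a point, and the whole difficulty lies in finding the center. The proof leaves open the complexity of the step that distinguishes their framework, which is dividing the budget among the examples.

In this paper we isolate that step. We give the learner the center, and promise that some nonnegative linear width function has mean at most $B$ and error at most $\alpha$. The learner may return any interval predictor, including a nonlinear or randomized one, of mean width at most $bB$. We find an explicit threshold $\Gamma(\alpha,b)$ with two properties.

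First, every error above $\Gamma(\alpha,b)$ is attainable in polynomial time by a randomized predictor (Theorem 2). Second, no error below it can be guaranteed efficiently (Theorem 6). The second statement assumes the hardness of sparse noisy parities for general algorithms, and needs no assumption for statistical query algorithms. Some values of the threshold are:

| | $b=1$ | $b=1.1$ | $b=1.5$ | $b=2$ |
|---|---|---|---|---|
| $\alpha=0.01$ | 0.138 | 0.057 | 0.017 | 0.013 |
| $\alpha=0.05$ | 0.299 | 0.229 | 0.086 | 0.063 |
| $\alpha=0.10$ | 0.412 | 0.354 | 0.172 | 0.126 |

Thus, when a linear width covers 95% of the labels, an efficient learner with the same budget can guarantee about 70%. The loss is purely computational, since polynomially many samples suffice to approach 95%.

The lower bound rests on a construction that may be useful elsewhere (Theorem 5). For every $\rho>0$, it gives a $k$ and two Boolean functions on $2k$ bits whose product is a $k$-bit parity, although each is tightly sandwiched between polynomials of degree $\rho k$.

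Sec. 2 discusses earlier work, and Sec. 3 defines the problem and the threshold. The algorithm is in Sec. 4. Sec. 5 builds the construction and proves the lower bound, and Sec. 6 discusses its scope. Two routine proofs appear in the supplementary material.

## 2 Related Work

Constrained objectives for prediction intervals have been analyzed statistically by Chen et al. [2], Bai et al. [3], and Kiyani et al. [4]. Our concern is what can be guaranteed in polynomial time for every distribution.

When a linear center must be found and returned, the case $B=0$ asks to satisfy as many linear equations as possible, which is hard even to approximate [5]. For confidence sets without covariates, Gao et al. [6] prove hardness for learners that must return a ball, and obtain better guarantees by returning an ellipsoid. Their results show why a lower bound should allow arbitrary outputs. To our knowledge, no sharp computational bound of that kind was known for prediction intervals.

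The closest algorithmic work is by Xie and Ahmed [7], who obtain bicriteria guarantees for chance-constrained covering by scaling the solution of a convex relaxation. Sec. 4 uses their relax-and-scale idea. In our setting, deterministic scaling by $b>1$ bounds the error by $\alpha b/(b-1)$, and gives nothing at $b=1$. We draw the scale at random, a familiar device in rounding linear programs. Min et al. [8] discuss the practical drawbacks of randomized intervals.

The lower bound follows the approach of Daniely et al. [9] in deriving hardness of improper learning from an average-case problem. Daniely [10] treats halfspaces by using monomials as features, together with a low-degree polynomial that agrees with a parity on most inputs. Such a polynomial may be huge or negative elsewhere. A width must be nonnegative everywhere and have a controlled mean, so we need a different construction.

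Sandwiching polynomials, and their duality with bounded independence, are developed in [11, 12]. Composition over disjoint variables appears in [12]. Lemma 4 uses truncated inclusion–exclusion and Chebyshev extrapolation, in the tradition of [13]. It is close in spirit to the result of Boppana et al. [14] that $(1-\Omega(1))n$-wise independence fools the Hamming weight modulo a fixed odd number. The final step of our statistical query bound is the standard orthogonality argument [15, 16].

## 3 Centers vs. Widths

Let $\mathcal D$ be a distribution over $(x,y)\in\mathbb R^d\times\mathbb R$. A *predictor* $f$ maps $x$ to an interval, possibly using random coins. Its error and size are
$$\operatorname{err}(f)=\mathbb P[y\notin f(x)],\qquad \operatorname{size}(f)=\mathbb E\,|f(x)|.$$

The predictors in [1] consist of a center and a width. We take the center as known and subtract it from $y$. A centered interval of width $\Delta$ then covers the label exactly when $\Delta\ge r$, where $r=2|y|$.

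For $B>0$, call $\mathcal D$ **$(\alpha,B)$-feasible** if some $v^*\in\mathbb R^d$ satisfies
$$\langle v^*,x\rangle\ge0\ \text{ a.s.},\qquad \mathbb E\langle v^*,x\rangle\le B,\qquad \mathbb P[\langle v^*,x\rangle<r]\le\alpha. \tag{1}$$
The first two conditions are the population forms of the consistency and budget constraints in [1]. A bias can be included as a feature. We assume nothing else about $\mathcal D$.

An **$(\alpha,b,\gamma)$-learner** receives $B$ and access to any $(\alpha,B)$-feasible distribution. With probability at least $2/3$, it must return a predictor with $\operatorname{size}(f)\le bB$ and $\operatorname{err}(f)\le\gamma$. Its intervals need not be centered. A bound on its running time applies both to training and to evaluating $f$.

To define the threshold, fix $\alpha\in(0,1)$ and $b>0$, and put
$$h(\beta)=1-\beta+\beta\ln\beta .$$
On $(0,1)$, the function $h$ decreases from $1$ to $0$, and $\ln(1/\beta)/(1-\beta)$ decreases from $\infty$ to $1$. From now on, $\beta$ is the largest number in $(0,1)$ with
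$$h(\beta)\ge\alpha\qquad\text{and}\qquad \ln(1/\beta)\ge b(1-\beta). \tag{2}$$
At least one of these is an equality. Define
$$\Gamma(\alpha,b)=\frac{\alpha\,(1-b\beta)}{h(\beta)}. \tag{3}$$

If the first inequality is tight, then $\Gamma=1-b\beta$. The second inequality is equivalent to $\Gamma\ge\alpha/(1-\beta)$, with equality when it is tight. In particular, $\Gamma(\alpha,b)>\alpha$ for every $b$.

Two cases are worth recording. For $b=1$, the threshold solves
$$\alpha=\Gamma+(1-\Gamma)\ln(1-\Gamma)=\tfrac12\Gamma^2+O(\Gamma^3).$$
For $a>1$ and $\alpha\le h(1-1/a)$, it equals $a\alpha$ at $b=a\ln\frac{a}{a-1}$.

## 4 Method

We first show that the threshold can be approached. The analysis also suggests what a hard distribution should look like.

### 4.1 Convex Surrogate

With a fixed center, the surrogate of [1] is proportional to $(r-\Delta)_+$. Its minimizer can have error close to $1$. Let $x=(1,0)$ with probability $1-\alpha$, and in that case let $r$ be Bernoulli with mean $1-\alpha$. Otherwise let $x=(0,1)$ and $r=2b/\alpha$. The vector $(1,0)$ shows that this distribution is $(\alpha,1)$-feasible.

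A unit of budget lowers $\mathbb E(r-\Delta)_+$ by $1$ when spent on the second point, and by at most $1-\alpha$ when spent on the first. Under budget $b$, the minimizer is therefore $(0,b/\alpha)$. Its error is $\alpha+(1-\alpha)^2>1-\alpha$.

The remedy is to divide by the residual. Let
$$\tilde L(\Delta,r)=(1-\Delta/r)_+\quad (r>0),\qquad \tilde L(\Delta,0)=0.$$
For $\Delta\ge0$ and $\varepsilon\in(0,1)$,
$$\tilde L(\Delta,r)\le\mathbf 1\{\Delta<r\},\qquad \tilde L((1-\varepsilon)\Delta,r)\le\tilde L(\Delta,r)+\varepsilon. \tag{4}$$
So for consistent intervals, $\tilde L$ is a convex *lower* bound on the 0/1 loss. Minimizing it on a sample is a linear program. The supplementary material proves the following.

**Lemma 1.** *Given $B$ and samples from an $(\alpha,B)$-feasible distribution, one can find, with probability at least $1-\delta$, a clipped linear function $\Delta(x)\ge0$ with*
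$$\mathbb E\,\Delta(x)\le B,\qquad \mathbb E\,\tilde L(\Delta(x),r)\le\alpha+5\varepsilon.$$
*This takes $\operatorname{poly}(d,1/\varepsilon,\log(1/\delta))$ samples and time polynomial in their total bit length.*

### 4.2 Random Rescaling

**Theorem 2.** *For every fixed $\alpha\in(0,1)$, $b>0$ and $\gamma>\Gamma(\alpha,b)$, there is a polynomial-time $(\alpha,b,\gamma)$-learner that returns a randomized predictor.*

*Proof.* Let $\nu=b/\ln(1/\beta)$. Let $T$ have density $\nu/s^2$ on $[1,1/\beta]$, and put its remaining mass at $0$. This is possible because $\nu(1-\beta)\le1$ by (2). Take $\Delta$ from Lemma 1, and predict the centered interval of width $T\Delta(x)$. Since $\mathbb ET=b$, the size is at most $bB$.

Fix $(x,y)$ with $r>0$, and put $z=\min\{1,\Delta(x)/r\}=1-\tilde L(\Delta(x),r)$. If $z\ge\beta$, the label is covered with probability at least $\int_{1/z}^{1/\beta}\nu s^{-2}ds=\nu(z-\beta)$. The bound $\nu(1-\tilde L-\beta)$ holds trivially when $z<\beta$ or $r=0$. Hence
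$$\operatorname{err}(f)\le1-\nu(1-\alpha-\beta)+5\nu\varepsilon .$$

If the first inequality in (2) is tight, then $1-\alpha-\beta=\beta\ln(1/\beta)$, and the bound is $1-b\beta+5\nu\varepsilon$. If the second is tight, then $\nu=1/(1-\beta)$, and the bound is $\alpha/(1-\beta)+5\nu\varepsilon$. In both cases it equals $\Gamma(\alpha,b)+5\nu\varepsilon$. Take $\varepsilon$ small. ∎

## 5 Theoretical Analysis

We now prove that Theorem 2 cannot be improved. The proof has three ingredients, which we first describe informally.

**The target distribution:** Let $y$ be uniform on $[-\frac12,\frac12]$, so that $r$ is uniform on $[0,1]$. Consider a width $g$ that equals $\beta$ when $r\le\beta$. When $r>\beta$, it equals $r$ with probability $\beta/r$ and is zero otherwise. It has mean $\beta$ and error $h(\beta)$, while a predictor of size $b\beta$ that knows nothing about $y$ has error at least $1-b\beta$. These are the two quantities in (3). Also, $\mathbb E[g\mid y]=\beta$, so first moments reveal nothing about $g$.

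**Sandwiching:** The obstacle is that $g^2$ is correlated with $|y|$. If $g$ were exactly linear in $x$, a quadratic statistic would expose it. We will instead use a polynomial $g^+\ge g$ in some hidden bits, with almost the same mean as $g$. The magnitude of the label will be determined by parities much longer than the degree of $g^+$, so that even high powers of $g^+$ are uncorrelated with it.

**Amplification:** To obtain $g^+$, we find a sign function that has small sandwiching degree, but lowers the sandwiching degree of a parity by much more when multiplied into it. We then apply this saving recursively.

### 5.1 Shortening a Parity

Polynomials on the cube are multilinear, and expectations are uniform. Call $f$ **$(D,\varepsilon)$-sandwiched** if there are polynomials $P,Q$ of degree at most $D$ with
$$|f-P|\le Q\ \text{ everywhere},\qquad \mathbb EQ\le\varepsilon.$$
Under any $D$-wise uniform distribution, the mean of such an $f$ is within $2\varepsilon$ of $\mathbb Ef$. We use three standard rules, proved in the supplementary material.

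**Lemma 3.**

1. *If each $f_i$ is $(D,\varepsilon)$-sandwiched, then $\sum_i c_if_i$ is $(D,\varepsilon\sum_i|c_i|)$-sandwiched.*
2. *If $f_1,\dots,f_n$ are $\pm1$-valued, depend on disjoint variables, and $f_i$ is $(D_i,\varepsilon)$-sandwiched, then $\prod_if_i$ is $(\sum_iD_i,(1+\varepsilon)^n-1)$-sandwiched.*
3. *If $|f-U|\le V$ and $\mathbb EV\le\varepsilon$, where $U$ and $V$ are $(D,\varepsilon)$-sandwiched, then $f$ is $(D,4\varepsilon)$-sandwiched.*

**Lemma 4.** *Let $t\ge1$ be an integer, and put*
$$\lambda=8\cdot2^{-3t},\qquad \kappa=\frac{2^{-2t}}{15t}.$$
*For every $\varepsilon>0$ there are $n$ and $s:\{\pm1\}^n\to\{\pm1\}$ such that $s$ is $(\lambda n,\varepsilon)$-sandwiched and $\chi s$ is $((1-\kappa)n,\varepsilon)$-sandwiched. Here $\chi$ is the product of all $n$ bits.*

What matters is that the ratio of cost to saving, $\lambda/\kappa=120\,t\,2^{-t}$, tends to zero.

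*Proof.* Put $\tau=2^{-t}$ and $w=\tau^3$. Let $M$ be a large multiple of $5/w$, and divide $n=3tM$ bits into $M$ blocks of $3t$ bits. Let $A_j$ be the indicator that all bits in block $j$ equal $1$, so that $\mathbb EA_j=w$. Define
$$W=\sum_jA_j,\qquad s=(-1)^W=\prod_j(1-2A_j).$$

*Sandwiching $s$.* Let $\ell_0=8wM$. Taylor's theorem for $(1+u)^W$, expanded at $0$ and evaluated at $u=-2$, gives
$$\Big|s-\sum_{i<\ell_0}(-2)^i\binom Wi\Big|\le2^{\ell_0}\binom W{\ell_0},$$
because $|1+u|\le1$ on $[-2,0]$. The function $\binom Wi$ is the $i$-th elementary symmetric polynomial in the $A_j$. So both polynomials have degree at most $3t\ell_0=\lambda n$. The right side has mean
$$\binom M{\ell_0}(2w)^{\ell_0}\le\Big(\frac{2ewM}{\ell_0}\Big)^{\ell_0}=(e/4)^{\ell_0},$$
which tends to zero as $M\to\infty$.

*Sandwiching $\chi s$.* Let $Y_j=A_j/w-1$, so that $\mathbb EY_j=0$ and $Y_j\ge-1$. Writing $e_j(Y)$ for the elementary symmetric polynomials, put
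$$H(\theta)=\prod_j(1+\theta Y_j)=\sum_j\theta^je_j(Y).$$
Then $H(\theta)\ge0$ for $\theta\in[0,1]$, and
$$s=(1-2w)^MH(\theta_0),\qquad \theta_0=-\frac{2w}{1-2w}\in[-4\tau^3,0).$$

Let $\ell=\tau^2M/5$, an integer between $2$ and $M$. Let $\theta_1,\dots,\theta_\ell$ be the extremal points of the Chebyshev polynomial $T_{\ell-1}$, mapped affinely from $[-1,1]$ to $[0,\tau]$. Let $c_i$ be the Lagrange basis polynomials for these nodes, evaluated at $\theta_0$. Then
$$\sum_{i=1}^\ell c_i\theta_i^j=\theta_0^j\qquad(0\le j<\ell). \tag{5}$$
Since $\theta_0$ lies outside $[0,\tau]$, the $c_i$ alternate in sign, as do the values $\pm1$ of the Chebyshev polynomial at the nodes. Interpolating that polynomial gives
$$\sum_i|c_i|=T_{\ell-1}\big(1+2|\theta_0|/\tau\big)\le T_{\ell-1}(\cosh4\tau)\le e^{4\tau\ell}, \tag{6}$$
where we used $1+8\tau^2\le\cosh4\tau$.

Define
$$Z=(1-2w)^M\sum_ic_iH(\theta_i),\qquad P=\chi\cdot(s-Z).$$
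By (5), $s-Z$ is a combination of the $e_j(Y)$ with $j\ge\ell$. The $Y_j$ have no constant term and use disjoint variables, so every monomial of $s-Z$ has degree at least $\ell$. Multiplying by $\chi$ complements each monomial. Hence $\deg P\le n-\ell=(1-\kappa)n$.

It remains to bound $|\chi s-P|=|Z|$. Let $A_j'$ be the indicator that the first $3t-1$ bits of block $j$ equal $1$, and let $Y'_j=A_j'/w-1$. Then $Y_j'\ge Y_j$ and $\mathbb EY_j'=1$. All factors below are nonnegative, so
$$|Z|\le Q:=(1-2w)^M\sum_i|c_i|\prod_{j\le\ell}(1+\theta_iY'_j)\prod_{j>\ell}(1+\theta_iY_j).$$
The function $Q$ ignores $\ell$ of the bits, so $\deg Q\le n-\ell$. Finally, by (6),
$$\mathbb EQ\le e^{-2wM}e^{4\tau\ell}(1+\tau)^\ell\le e^{-2wM+5\tau\ell}=e^{-wM}.$$
Taking $M$ large completes the proof. ∎

### 5.2 Splitting Parities

For a sign matrix $z\in\{\pm1\}^{2K\times k}$ and $j\le K$, let $\pi_j(z)$ be the product of row $j$. We write $\pi_I=\prod_{j\in I}\pi_j$, and similarly for other families of signs.

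**Theorem 5.** *For every $K\ge1$ and $\rho,\varepsilon\in(0,1)$, there are an integer $k\ge1/\rho$ and functions $\omega_1,\dots,\omega_K:\{\pm1\}^{2K\times k}\to\{\pm1\}$ such that:*

*(a) $(\pi_1,\dots,\pi_K,\omega_1,\dots,\omega_K)$ is uniform on $\{\pm1\}^{2K}$;*

*(b) $\pi_I\omega_J$ is $(\rho k,\varepsilon)$-sandwiched for all $I,J\subseteq[K]$ with $J\ne\emptyset$.*

For $K=1$, the two functions $\omega_1$ and $\pi_1\omega_1$ are sandwiched at degree $\rho k$, and their product is a $k$-bit parity.

*Proof.* Let $\mathcal G$ be the set of pairs $\sigma=(I,J)$ with $J\neq\emptyset$. Write $f_\sigma=\pi_I\omega_J$ and $R=|\mathcal G|+1$. Call $\rho>0$ *attainable* if, for every $\varepsilon>0$, some $k$ and $\omega$ satisfy (a) and (b). The value $2K$ is attainable: take $k=1$, and let $\omega_j$ be the entry in row $K+j$.

Fix $t$, and let $\lambda,\kappa$ be as in Lemma 4. We claim that if $\rho$ is attainable, then so is
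$$\rho'=(1-\kappa/R)\,\rho+2K\lambda. \tag{7}$$
The iterates of (7) converge to $2KR\lambda/\kappa$, which tends to zero as $t\to\infty$. So the claim makes every $\rho>0$ attainable. The bound $k\ge1/\rho$ is then automatic, since a balanced sign function is at $L_1$ distance at least $1$ from every constant.

*Parameters.* Given $\varepsilon$, choose $\varepsilon_1>0$ with $(1+4\varepsilon_1)^R-1\le\varepsilon$. Apply Lemma 4 with error $\varepsilon_1$. This gives $n$ and $s$, a sandwiching pair $(P_0,Q_0)$ for $s$, and a pair $(P_1,Q_1)$ for $\chi s$. Let $\Lambda\ge1$ bound the sum of the absolute coefficients of each of these four polynomials. Choose $\varepsilon_2>0$ with
$$\Lambda\big((1+\varepsilon_2)^n-1\big)\le\varepsilon_1.$$
Finally, take $k$ and $\omega$ satisfying (a) and (b) with parameters $\rho,\varepsilon_2$.

*Construction.* The new matrix has $k'=Rnk$ columns. It consists of $2K\times k$ matrices $z_{\mu,i}$ placed side by side, for $\mu\in\mathcal G\cup\{0\}$ and $i\in[n]$. Its row parities are $\pi_j'=\prod_{\mu,i}\pi_j(z_{\mu,i})$.

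For each $\mu\in\mathcal G$, pick an element $j(\mu)$ of the second set in the pair $\mu$, and let
$$u_\mu=\big(f_\mu(z_{\mu,1}),\dots,f_\mu(z_{\mu,n})\big).$$
By (a), $u_\mu$ is uniform on $\{\pm1\}^n$. Define
$$\omega'_j=\prod_{\mu,i}\omega_j(z_{\mu,i})\prod_{\mu\in\mathcal G:\ j(\mu)=j}s(u_\mu).$$
The vector $(\pi',\omega')$ is the coordinatewise product of the uniform vector $(\pi,\omega)(z_{0,1})$ and a vector independent of $z_{0,1}$. So (a) holds.

*Degrees.* Fix $\sigma=(I,J)\in\mathcal G$. Then $\pi'_I\omega'_J=\prod_\mu F_\mu$, where
$$F_\mu=\prod_{i=1}^nf_\sigma(z_{\mu,i})\times\begin{cases}s(u_\mu)&\text{if }\mu\ne0\text{ and }j(\mu)\in J,\\ 1&\text{otherwise.}\end{cases}$$
These $R$ factors use disjoint variables. There are three cases.

- If $s$ does not appear, then $F_\mu$ is $(n\rho k,\varepsilon_1)$-sandwiched by rule 2.

- If $\mu=\sigma$, then $s$ appears and $F_\mu=(\chi s)(u_\sigma)$. Put $U=P_1(u_\sigma)$ and $V=Q_1(u_\sigma)$. Each of their terms multiplies at most $(1-\kappa)n$ disjoint copies of $f_\sigma$. By rules 1 and 2, both are $((1-\kappa)n\rho k,\varepsilon_1)$-sandwiched.

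- If $\mu\ne\sigma$ and $s$ appears, put $U=P_0(u_\mu)\prod_if_\sigma(z_{\mu,i})$ and $V=Q_0(u_\mu)$. Each term of $U$ is a multiple of
$$\prod_{i\notin X}f_\sigma(z_{\mu,i})\prod_{i\in X}(f_\sigma f_\mu)(z_{\mu,i}),\qquad |X|\le\lambda n.$$
The function $f_\sigma f_\mu$ has only $2Kk$ inputs, so it is $(2Kk,0)$-sandwiched. By rules 1 and 2, $U$ is $(n\rho k+2K\lambda nk,\varepsilon_1)$-sandwiched. So is $V$, which is itself a polynomial of degree at most $2K\lambda nk$.

In the last two cases, $|F_\mu-U|\le V$ and $\mathbb EV\le\varepsilon_1$. Rule 3 therefore sandwiches $F_\mu$ at the stated degree, with error $4\varepsilon_1$. By rule 2, $\prod_\mu F_\mu$ is sandwiched with error $\varepsilon$ at degree at most
$$(R-\kappa)\,n\rho k+2RK\lambda nk=\rho'k'.$$
This proves the claim. ∎

### 5.3 Hardness

In the *sparse noisy parity* problem, a set $S\subseteq[N]$ of size $k$ is hidden. An example is a pair $(\xi,a)$, where $\xi$ is uniform on $\{\pm1\}^N$ and $a$ is $\chi_S(\xi)=\prod_{i\in S}\xi_i$, flipped independently with probability $\eta$. For constant $\eta$, the fastest algorithms we know of take time $N^{\Theta(k)}$ (see [17]). We use the usual conjecture that this is necessary.

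**Assumption A.** *For every $\eta\in(0,\frac12)$ there are $c>0$ and $k_0$ with the following property. For each fixed $k\ge k_0$, no algorithm running in time $N^{ck}$ recovers every $S$ with probability $2/3$ for all large $N$.*

A *statistical query* (SQ) learner [15] sees no samples. It adaptively chooses functions $\psi(x,y)\in[-1,1]$, and receives each $\mathbb E\psi$ up to an adversarial additive error, bounded by the *tolerance*. Its computation is unrestricted.

**Theorem 6.** *Fix $\alpha\in(0,1)$, $b>0$, $\gamma<\Gamma(\alpha,b)$ and $C\ge1$.*

*(i) Under Assumption A, no $(\alpha,b,\gamma)$-learner runs in time $d^C$ for all large $d$.*

*(ii) Unconditionally, no SQ $(\alpha,b,\gamma)$-learner uses at most $d^C$ queries of tolerance $d^{-C}$ for all large $d$.*

*Both statements hold even if $B$ is a constant, $x\in\{-1,0,1\}^d$, and $y$ takes a constant number of values and is symmetric about zero given $x$.*

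*Proof.* **Parameters.** By (2) and (3), the number $p_0=\alpha/h(\beta)$ satisfies $p_0\le1$ and $p_0-bp_0\beta>\gamma$. By continuity, there are $\zeta\in(0,1)$ and dyadic rationals $p\in(0,1)$ and $B$ with
$$p\,(h(\beta)+\zeta)\le\alpha,\qquad p\,(\beta+\zeta)\le B,\qquad \gamma+bB\le p-4\zeta. \tag{8}$$
Choose $K$ with $2^{1-K}\le\min\{\beta,\zeta/2\}$, and let $\eta=\zeta/(2K)$. These choices depend only on $\alpha,b,\gamma$. The constant $\rho\in(0,1)$ will be chosen at the end.

**The hidden width.** Fix a bijection $\iota$ from $\{\pm1\}^K$ to the grid $\{j2^{-K}:1\le j\le2^K\}$. For $r$ in the grid, let $q(r)$ be $\min\{1,\beta/r\}$ rounded down to a multiple of $2^{-K}$. It is positive because $2^{-K}\le\beta$. For $\pi,\omega\in\{\pm1\}^K$, define
$$g(\pi,\omega)=\frac{\beta}{q(\iota(\pi))}\,\mathbf 1\{\iota(\omega)\le q(\iota(\pi))\}.$$
Whenever $g$ is nonzero, it is at least $\iota(\pi)$. So for uniform $(\pi,\omega)$,
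$$\mathbb P[g\ge\iota(\pi)]=\mathbb E\,q(\iota(\pi))\ge\int_0^1\min\{1,\beta/r\}\,dr-2^{1-K}\ge1-h(\beta)-\zeta/2. \tag{9}$$
Here the rounding and the Riemann sum each lose at most $2^{-K}$.

For every $\pi$, the average of $g$ over $\omega$ is exactly $\beta$. Its Fourier expansion therefore has the form
$$g=\beta+\sum_{I,\ J\ne\emptyset}\hat g_{I,J}\,\pi_I\omega_J .$$
Apply Theorem 5 with an error $\varepsilon$ satisfying $\varepsilon\sum|\hat g_{I,J}|\le\zeta/2$, and obtain $k$ and $\omega(z)$. By rule 1, $g(\pi(z),\omega(z))$ is $(\rho k,\zeta/2)$-sandwiched, say by $P$ and $Q$. The polynomial $g^+=P+Q$ lies between $g$ and $g+2Q$. Hence
$$\deg g^+\le\rho k,\qquad g^+\ge g\ge0,\qquad \mathbb Eg^+\le\beta+\zeta. \tag{10}$$

**The distributions.** Given noisy parity examples for a set $S$ of size $k$, generate $(x,y)\sim\mathcal D_S$ as follows. With probability $1-p$, output $(0,0)$. Otherwise, draw $2K$ examples $(\xi_j,a_j)$. Let $x$ list all monomials of degree at most $\rho k$ in the $2KN$ bits of $\xi_1,\dots,\xi_{2K}$, and let
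$$y=\pm\tfrac12\,\iota(a_1,\dots,a_K)$$
with an independent uniform sign. This procedure does not need to know $S$. Since $\rho k\ge1$, for large $N$ the dimension satisfies
$$N\le d\le(2KN+1)^{\rho k}\le N^{2\rho k}. \tag{11}$$

We check that $\mathcal D_S$ is $(\alpha,B)$-feasible. Let $z$ be the matrix whose rows are the restrictions of the $\xi_j$ to $S$. It is uniform, and $\pi_j(z)=\chi_S(\xi_j)$. By (10), there is a vector $v^*$ with $\langle v^*,x\rangle=g^+(z)$ whenever $x\ne0$. This width is nonnegative, has mean at most $p(\beta+\zeta)\le B$, and covers the point $(0,0)$.

Given $x\neq0$, we have $r=\iota(\pi(z))$ except with probability at most $K\eta=\zeta/2$. By (9) and (10), the error of $v^*$ is at most $p(h(\beta)+\zeta)\le\alpha$, as required.

Let $\mathcal D_0$ be generated in the same way, but with the $a_j$ independent uniform signs.

**A test.** Define
$$\operatorname{score}(f)=\mathbb E\big[\mathbf 1\{y\notin f(x)\}+\min\{1,|f(x)|\}\big].$$
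If the learner succeeds on $\mathcal D_S$, its output has score at most $\gamma+bB\le p-4\zeta$ there.

Under $\mathcal D_0$, given any $x\ne0$, the label is uniform on $2^{K+1}$ points spaced at least $2^{-K-1}$ apart. An interval of length $\Delta$ covers it with probability at most $\min\{1,\Delta\}+2^{-K-1}$. So *every* predictor has score at least $p-\zeta$ under $\mathcal D_0$.

**Part (i).** Let $c,k_0$ be given by Assumption A for our $\eta$, and take $\rho\le\min\{1/k_0,\ c/(2C+10)\}$. Then $k\ge k_0$.

Suppose that the learner exists. Run it and its predictor within their time limits, replacing any invalid output by $\{0\}$. Estimate the score to within $\zeta$ from $O(\zeta^{-2})$ fresh samples, and accept if the estimate is at most $p-3\zeta$. This test accepts $\mathcal D_S$ with probability at least $0.6$ and $\mathcal D_0$ with probability at most $0.1$. It takes time $O(d^{C+2})$, including the generation of samples.

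To decide whether $i\in S$, replace coordinate $i$ of every parity example by a fresh random sign. The generated distribution is $\mathcal D_S$ if $i\notin S$, and $\mathcal D_0$ if $i\in S$. Running the test $O(\log N)$ times for each $i$ recovers $S$ with probability at least $2/3$. By (11), for large $N$ the total time is at most $d^{C+5}\le N^{ck}$. This contradicts Assumption A.

**Part (ii).** Take $\rho=1/(12C)$. A pair $(x,y)$ with $x\ne0$ determines all the $\xi_j$ and $a_1,\dots,a_K$, and
$$\frac{d\mathcal D_S}{d\mathcal D_0}-1=\mathbf 1\{x\ne0\}\Big(\prod_{j\le K}\big(1+(1-2\eta)\,a_j\chi_S(\xi_j)\big)-1\Big).$$
Different sets $S$ give disjoint collections of characters on the right. So these functions are orthogonal in $L_2(\mathcal D_0)$, and each has squared norm at most $2^K$. By Bessel's inequality, whenever $|\psi|\le1$,
$$\sum_{|S|=k}\big(\mathbb E_{\mathcal D_S}\psi-\mathbb E_{\mathcal D_0}\psi\big)^2\le2^K. \tag{12}$$

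Let the oracle for $\mathcal D_S$ answer $\mathbb E_{\mathcal D_0}\psi$ whenever this is within tolerance. Fix the learner's coins, and consider its run, cut off after $d^C$ queries, when every answer is $\mathbb E_{\mathcal D_0}\psi$. By (12), this is its actual run for all but $2^Kd^{3C}$ sets $S$.

If this run returns a predictor $f$, then $\operatorname{score}(f)-1$ is the mean of a fixed function of $(x,y)$ with values in $[-1,1]$, obtained by averaging over the coins of $f$. Success on $\mathcal D_S$ requires its means under $\mathcal D_S$ and $\mathcal D_0$ to differ by at least $3\zeta$. By (12), this happens for at most $2^K/(9\zeta^2)$ sets.

So for every choice of coins, the learner succeeds on $O(d^{3C})=O(N^{k/2})$ of the $\binom Nk$ sets. Averaging over the coins, its success probability for some $S$ tends to zero as $N\to\infty$. ∎

The reversed problem in [1] fixes the error and minimizes the width. Since $\Gamma(\alpha,b)>\alpha$ for all $b$, it has no efficient constant-factor approximation.

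**Corollary 6.1.** *Under Assumption A, for no $\alpha\in(0,1)$ and no constant $b$ is there a polynomial-time $(\alpha,b,\alpha)$-learner. The same holds unconditionally for SQ learners with polynomially many queries of inverse-polynomial tolerance.*

## 6 Discussion

A budget on the average width lets a predictor choose which examples to abandon. Our results measure how much of this advantage survives a polynomial-time constraint, for known centers and nonnegative linear benchmarks. Under Assumption A, a normalized hinge loss with random rescaling is optimal in the worst case. No other efficient surrogate, and no richer class of efficiently computable predictors, improves on $\Gamma(\alpha,b)$.

The lower bound is superpolynomial, but we have not made its growth rate explicit, and its constants are very large. The hidden width $g^+$ is bounded independently of $d$, but the bound depends on the exponent $C$. The theorem therefore makes no claim about benchmarks whose width never exceeds a fixed multiple of the budget, or about benign feature distributions. The matching algorithm uses a randomized predictor, and we have not determined the threshold for learners that must return a single linear width.

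# Supplementary Material

## A Generalization of the Surrogate

*Proof of Lemma 1.* Assume $\varepsilon\le1/3$. Draw $\lceil\varepsilon^{-1}\ln(2/\delta)\rceil$ independent samples, each of size $m$. On each, solve the linear program
$$\min_v\ \frac1m\sum_i\tilde L(\langle v,x_i\rangle,r_i)\quad\text{s.t.}\quad\langle v,x_i\rangle\ge0\ \ \forall i,\qquad\frac1m\sum_i\langle v,x_i\rangle\le B.$$
Keep the solution $\hat v$ with the smallest objective value. Let $\Delta_v(x)$ denote $\langle v,x\rangle$ clipped to $[0,B/\varepsilon]$, and return $\Delta=(1-\varepsilon)\Delta_{\hat v}$.

We use the standard uniform convergence bound [18]. For a class of sets of VC dimension $V$, a sample of size $O((V+\log(1/\delta'))/\varepsilon'^2)$ estimates all their probabilities to within $\varepsilon'$, with probability $1-\delta'$.

Boolean combinations of three halfspaces in $(x,r)$ have VC dimension $O(d)$. They include every superlevel set of the $[0,1]$-valued functions $\varepsilon\Delta_v/B$ and $\tilde L(\Delta_v,r)$, as well as the set $\{\langle v^*,x\rangle<r\}$. Take $m=O(\varepsilon^{-4}(d+\log\frac1{\varepsilon\delta}))$ and integrate over levels. With probability $1-\delta/2$, on every one of the samples, the empirical means of these functions and the frequency of this set are all within $\varepsilon^2$ of their true values.

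By Markov's inequality, $(1-\varepsilon)v^*$ is feasible for each program with probability at least $\varepsilon$. So with probability $1-\delta/2$, it is feasible for at least one. By (4), the objective value of $\hat v$ is then at most $\alpha+\varepsilon^2+\varepsilon$.

On its own sample, $\hat v$ gives nonnegative widths, and at most an $\varepsilon$ fraction of them exceed $B/\varepsilon$. Clipping therefore adds at most $\varepsilon$ to the empirical loss, and does not increase the empirical width. Hence
$$\mathbb E\,\Delta_{\hat v}\le(1+\varepsilon)B,\qquad\mathbb E\,\tilde L(\Delta_{\hat v},r)\le\alpha+2\varepsilon+2\varepsilon^2\le\alpha+4\varepsilon.$$
Multiplying the width by $1-\varepsilon$ and applying (4) proves the lemma. ∎

The same argument shows that the barrier is not statistical. Minimize the 0/1 loss in place of $\tilde L$, with empirical budget $B/(1-\varepsilon)$, so that $v^*$ itself is feasible for some sample. The clipped solution has error at most $\alpha+O(\varepsilon)$ and mean width at most $(1+3\varepsilon)B$. Replacing its width by zero with probability $3\varepsilon$ gives size at most $B$ and error $\alpha+O(\varepsilon)$, from polynomially many samples.

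## B Rules for Sandwiching

*Proof of Lemma 3.* Let $(P_i,Q_i)$ be a sandwiching pair for $f_i$.

For rule 1, take $P=\sum_ic_iP_i$ and $Q=\sum_i|c_i|Q_i$.

For rule 2, write $P_i=f_i+(P_i-f_i)$ and expand the product. Since $|f_i|=1$,
$$\Big|\prod_iP_i-\prod_if_i\Big|\le\prod_i(1+Q_i)-1.$$
Here $P_i$ and $Q_i$ depend only on the variables of $f_i$. So the right side has mean at most $(1+\varepsilon)^n-1$, by independence. Both it and $\prod_iP_i$ have degree at most $\sum_iD_i$.

For rule 3, let $(P_U,Q_U)$ and $(P_V,Q_V)$ be pairs for $U$ and $V$. Then
$$|f-P_U|\le V+Q_U\le P_V+Q_V+Q_U.$$
Since $P_V\le V+Q_V$, the polynomial on the right has mean at most $4\varepsilon$. ∎
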